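# Bounded mixed-integer solutions of dual network inequalities with few fractional parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butkovič found the greatest bounded mixed-integer solution of $x_i-x_j\ge b_{ij}$ $(i,j=1,\dots,n)$ in $O(n^3)$ operations when $B=(b_{ij})$ is integer. We give faster exact randomised algorithms for real matrices with few distinct fractional parts. If each row has at most $r$ fractional parts, $O(rn^{2.686})$ operations suffice. If there are $m\ge n$ inequalities and at most $d$ non-zero fractional parts in all, $m^{1+o(1)}n^{d/(d+1)}$ operations suffice. Magnitudes and denominators are unrestricted.

*Keywords:* Dual network inequalities; Mixed-integer feasibility; Shortest paths; Max-algebra

## 1. Introduction

We consider the system of dual network inequalities (SDNI)

$$x_i-x_j\ge b_{ij}\qquad(i,j\in N=\{1,\dots,n\}),\tag{1}$$

where $b_{ij}\in\mathbb R\cup\{-\infty\}$. Given $l,u\in\mathbb R^n$ and $J\subseteq N$, the bounded mixed-integer problem (BMISDNI) asks for a solution of (1) with

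$$l\le x\le u,\qquad x_j\in\mathbb Z\quad(j\in J).$$

The matrix $B=(b_{ij})$ is given by the list of its finite entries. We write $m$ for $n$ plus the length of this list, and $k=|J|$.

Butkovič [5] gave a pseudopolynomial algorithm for real $B$. His main theorem [5, Theorem 4.2] yields the greatest solution in $O(n^3)$ operations for integer $B$. Better bounds are available from other work.

- Leiserson and Saxe [10] had already solved the feasibility problem for real $B$ in $O(mn+n^2\log n)$ operations.
- The problem reduces to all-pairs shortest paths (APSP), as recalled in Section 2. APSP is now truly subcubic [3], with a deterministic $O(n^{2.993})$ algorithm for real lengths [4].
- If $qB$ is integer for a positive integer $q$, the formulation of Conforti, Di Summa, Eisenbrand and Wolsey [7] and the single-source algorithm of Hair, Li, Li and Zhang [8] give $(mq)^{1+o(1)}$ operations.

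Zambelli [14] has also shown that any linear objective can be optimised in strongly polynomial time, with a larger running time.

We replace the integrality of $B$ by a bound on the number of its distinct fractional parts, which may be arbitrary reals. Theorem 4.1 finds the greatest solution, or decides that there is none, within the following bounds, where $\omega<2.372$ is the exponent of matrix multiplication [2].

| Assumption on the finite entries of $B$ | Operations |
|---|---|
| at most $r$ fractional parts in each row | $r\,n^{(3+\omega)/2+o(1)}=O(rn^{2.686})$ |
| at most $d$ non-zero fractional parts in all | $m^{1+o(1)}n^{d/(d+1)}$ |

Integer matrices are the case $d=0$, where the bound also follows from [5] and [8]. To our knowledge, the first bound is polynomially better than all earlier ones for every fixed $r$. The second is the first to beat $mn$ by a polynomial factor at all densities for every fixed $d\ge1$. The case $d=1$ contains the scheduling problem of [5, Section 5] with integer processing times and any real cycle time. We do not improve the running time for unrestricted real matrices.

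Both algorithms avoid computing the Kleene star $B^*$, which is a general APSP problem even for integer $B$. The first rests on a reduction, valid for every real $B$, that removes the integer parts of the entries (Theorem 3.1). The second rests on a small description of the integer components of all solutions (Theorem 2.2).

As in [5], additions, subtractions, comparisons and integer parts of reals have unit cost. Our algorithms are randomised. Their correctness and running times hold *with high probability* (w.h.p.), that is, with probability at least $1-n^{-a}$ for any prescribed constant $a$.

## 2. All mixed-integer solutions to SDNI

A *solution of a digraph* with arc lengths $w_{ij}$ is a real vector $x$ such that $x_j\le x_i+w_{ij}$ for every arc $(i,j)$. Let $G$ have node set $N$ and an arc $(i,j)$ of length $w_{ij}=-b_{ij}$ for each finite $b_{ij}$. Its solutions are those of (1). If $G$ has no negative cycle, $\delta(i,j)$ denotes the distance from $i$ to $j$, so that $B^*=(-\delta(i,j))$. We write $\langle\alpha\rangle=\alpha-\lfloor\alpha\rfloor$ for the fractional part of $\alpha$. Passing from $b_{ij}$ to $w_{ij}$ does not change any count of fractional parts.

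The first lemma is standard and applies to any digraph. It is the shortest-path form of [5, Theorem 2.3 and Corollary 2.2].

**Lemma 2.1.** *$G$ has a solution if and only if it has no negative cycle. In that case, for $v\in\mathbb R^n$, its greatest solution $x\le v$ is the vector $P(v)$ given by*

$$P(v)_j=\min_{i\in N}\,(v_i+\delta(i,j)).$$

**Theorem 2.1** ([8, Theorem 1.1]). *In a digraph with $M$ nodes and arcs, real lengths and no negative cycle, the distances from one node can be computed by a Las Vegas algorithm in $M^{1+o(1)}$ operations w.h.p.*

Adding a source with arcs of lengths $v_i$ lets us compute $P(v)$ within this bound. We can also recognise negative cycles w.h.p.: stop the algorithm at its time bound and check whether it has produced a solution. Small auxiliary digraphs are padded to $n$ nodes, so polynomially many calls all succeed w.h.p.

Suppose that $G$ has no negative cycle. Put $c_j=\lfloor P(u)_j\rfloor$ for $j\in J$, and consider the system

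$$z_j\le z_i+\lfloor\delta(i,j)\rfloor\qquad(i,j\in J,\ \delta(i,j)<\infty).\tag{2}$$

Let $G_J$ be its digraph. For $z\in\mathbb Z^J$, let $u^z$ agree with $z$ on $J$ and with $u$ elsewhere. The following elimination of the continuous variables is folklore.

**Lemma 2.2.** *A vector $z\in\mathbb Z^J$ extends to a solution $x\le u$ of (1) if and only if it satisfies (2) and $z\le c$. Its greatest such extension is $P(u^z)$.*

**Proof.** A solution $x\le u$ satisfies $x\le P(u)$ and $x_j-x_i\le\delta(i,j)$. Rounding gives necessity.

Conversely, let $z\le c$ satisfy (2), and let $j\in J$. Then $u^z_i+\delta(i,j)\ge z_j$ for all $i$. This follows from (2) if $i\in J$, and from $z_j\le P(u)_j$ otherwise. Equality holds for $i=j$, so $P(u^z)$ extends $z$. Also $P(u^z)\le u^z\le u$. Any other extension $x\le u$ satisfies $x\le u^z$, and hence $x\le P(u^z)$. ∎

Applying Lemma 2.1 to $G_J$, whose lengths are integers, gives:

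**Corollary 2.1.** *If $G$ or $G_J$ has a negative cycle, BMISDNI has no solution. Otherwise the greatest solution $\hat z\le c$ of (2) is integer, and $\hat x=P(u^{\hat z})$ is the greatest mixed-integer solution of (1) not exceeding $u$. BMISDNI is then solvable if and only if $l\le\hat x$.*

We now describe the solutions of (2) without computing its right-hand sides. Fix a set $K\subseteq N$ of exceptional indices, possibly empty. Let $F$ be the set of non-zero values $\langle w_{ij}\rangle$ on arcs with $i,j\notin K$. Let $\Lambda_h$ consist of the fractional parts of all sums of at most $h$ elements of $F$, with repetitions allowed. In particular $0\in\Lambda_h$.

The construction uses one integer variable per node and fractional part, as in [7], but only for short paths. Long paths are routed through randomly sampled nodes, following Ullman and Yannakakis [13]. Each sampled node is replaced by a sorted cycle of the kind used for mixing sets [12,7].

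**Theorem 2.2.** *Suppose that $G$ has no negative cycle, $h$ is an integer with $0\le h<n$, and $|\Lambda_h|\le n$. Put*

$$Q=|\Lambda_h|+|K|+\frac n{h+1}.$$

*In $m^{1+o(1)}Q$ operations one can construct, w.h.p., a digraph $\Gamma$ with integer lengths and $O(mQ\log n)$ nodes and arcs, whose nodes include $J$, such that:*

1. *every integer solution of (2) extends to a solution of $\Gamma$;*
2. *for all $i,j\in J$ with $\delta(i,j)<\infty$, there is a walk of length $\lfloor\delta(i,j)\rfloor$ from $i$ to $j$ in $\Gamma$.*

**Proof.** *Construction.* Take a node $(v,\rho)$ for every $v\in N$ and $\rho\in\Lambda_h$. For $j\in J$, identify all the nodes $(j,\rho)$ with $j$. For every arc $(v,v')$ of $G$ and every $\rho\in\Lambda_h$ with $\rho'=\langle\rho+w_{vv'}\rangle\in\Lambda_h$, add the arc

$$(v,\rho)\to(v',\rho')\quad\text{of length }\lfloor\rho+w_{vv'}\rfloor=\rho+w_{vv'}-\rho'.\tag{3}$$

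Sample each node of $G$ independently with probability $\min(1,C\ln n/(h+1))$, where $C$ is a large constant. Let $T$ be the union of the sample and $K$. For each $t\in T$, compute all distances to and from $t$. Let $0=\sigma_0<\dots<\sigma_p$ be the distinct numbers among $0$ and the values $\langle\delta(i,t)\rangle$ with $i\in J$ and $\delta(i,t)<\infty$. Add new nodes $t_0,\dots,t_p$ and the following arcs:

- (a) $t_a\to t_{a+1}$ of length $0$ for $a<p$, and $t_p\to t_0$ of length $1$;
- (b) for $i\in J$ with $\delta(i,t)<\infty$, the arc $i\to t_a$ of length $\lfloor\delta(i,t)\rfloor$, where $\sigma_a=\langle\delta(i,t)\rangle$;
- (c) for $j\in J$ with $\delta(t,j)<\infty$, the arc $t_b\to j$ of length $\lfloor\delta(t,j)\rfloor$, where $b$ is the largest index with $\sigma_b+\langle\delta(t,j)\rangle<1$.

*Statement 1.* By Lemma 2.2 with a sufficiently large upper bound, an integer solution of (2) extends to a solution $x$ of $G$. Give $(v,\rho)$ the value $\lceil x_v-\rho\rceil$, and give $t_a$ the value $\lceil x_t-\sigma_a\rceil$. This respects the identifications, since $\lceil x_j-\rho\rceil=x_j$ for $j\in J$.

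The inequality of arc (3) follows by rounding up

$$x_{v'}-\rho'\le(x_v-\rho)+\lfloor\rho+w_{vv'}\rfloor .$$

Those of (a) hold because the $\sigma_a$ increase and lie in $[0,1)$. For (b), round up $x_t-\sigma_a\le x_i+\lfloor\delta(i,t)\rfloor$, whose right-hand side is integer. For (c), use the integrality of $x_j$ and

$$x_j\le\lceil x_t-\sigma_b\rceil+\sigma_b+\delta(t,j)<\lceil x_t-\sigma_b\rceil+\lfloor\delta(t,j)\rfloor+1.$$

*Statement 2.* Before sampling, fix a simple shortest path for each pair $i,j$ in question. The sample misses a given path with more than $h$ arcs with probability at most $n^{-C}$. Thus w.h.p. each fixed path either meets $T$, or avoids $K$ and has at most $h$ arcs.

In the latter case, the lengths of all initial segments of the path have fractional parts in $\Lambda_h$. The path therefore lifts to arcs (3), starting at $(i,0)$. Their lengths telescope to $\delta(i,j)-\langle\delta(i,j)\rangle=\lfloor\delta(i,j)\rfloor$.

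In the former case, let $t\in T$ lie on the path, and take $a,b$ as in (b) and (c). Since $\delta(i,j)=\delta(i,t)+\delta(t,j)$, we have

$$\lfloor\delta(i,j)\rfloor=\lfloor\delta(i,t)\rfloor+\lfloor\delta(t,j)\rfloor+e,$$

where $e=0$ if $a\le b$ and $e=1$ otherwise. The arcs (a) contain a walk of length $e$ from $t_a$ to $t_b$. Together with (b) and (c), it gives the required walk.

*Complexity.* Breadth-first search from $0$ generates $\Lambda_h$ with $O(|F||\Lambda_h|)$ additions and dictionary operations, and $|F|\le m$. There are at most $m|\Lambda_h|$ arcs (3). W.h.p. $|T|=O(|K|+n\log n/(h+1))$. Each $t\in T$ requires two calls of Theorem 2.1, a sort and $O(k+1)$ new nodes and arcs. ∎

## 3. Solving BMISDNI

In this section $B$ is unrestricted. The following algorithm generates inequalities like (2) only from arcs that are nearly tight at the current point. Reweighting in the manner of Johnson [9], but with integer potentials, makes these arcs short without changing their fractional parts.

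**Algorithm 3.1.**

*Input:* $B$, $l$, $u$ and a non-empty set $J\subseteq N$.

*Output:* the greatest solution of BMISDNI, or the answer that there is none.

[1] If $G$ has a negative cycle, stop (no solution). Otherwise compute $c$ and set $H:=G$.

[2] If $H$ has a negative cycle, stop (no solution). Otherwise let $x$ be the greatest solution of $H$ with $x\le u^c$.

[3] If $x_j\in\mathbb Z$ for all $j\in J$, stop. Return $x$ if $l\le x$, and answer "no solution" otherwise.

[4] Let $G_x$ consist of the arcs $(i,j)$ of $G$ with $w_{ij}+x_i-x_j\le2$, with the new lengths
$$w'_{ij}=w_{ij}+\lfloor x_i\rfloor-\lfloor x_j\rfloor .$$
Compute all distances $\delta'$ in $G_x$.

[5] For distinct $i,j\in J$ with $\delta'(i,j)<\infty$, add to $H$ an arc $(i,j)$ of length $\lfloor\delta'(i,j)\rfloor-\lfloor x_i\rfloor+\lfloor x_j\rfloor$. Go to [2].

**Theorem 3.1.** *Algorithm 3.1 is correct and executes step [4] at most $\lceil\log_2k\rceil$ times. Each $G_x$ has no negative cycle, and its lengths satisfy*

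$$-1<w'_{ij}<3,\qquad\langle w'_{ij}\rangle=\langle w_{ij}\rangle.\tag{4}$$

*Apart from computing $\delta'$, the algorithm needs $n^{2+o(1)}$ operations w.h.p.*

**Proof.** Since $H$ contains $G$, every slack $w_{ij}+x_i-x_j$ is non-negative. On $G_x$ it is at most $2$, and $w'_{ij}$ equals this slack plus $\langle x_j\rangle-\langle x_i\rangle$. Also $w'_{ij}-w_{ij}$ is an integer. This proves (4). Reweighting preserves the lengths of cycles, so $G_x$ has no negative cycle.

The length of an arc $(i,j)$ added in [5] is the integer part of the length of some path from $i$ to $j$ in $G$. Hence every mixed-integer solution $y\le u$ of (1) remains a solution of $H$. It satisfies $y\le u^c$, and so $y\le x$. Since $x\le u$ solves (1), every answer given is correct.

It remains to count the iterations. Call an arc $(i,j)$ of $G_J$ *open* as long as $H$ has no arc $(i,j)$ of length $\lfloor\delta(i,j)\rfloor$.

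*Claim.* Let $x$ be computed in [2], and let $W$ be a set of arcs of $G_J$ with

$$\sum_{(i,j)\in W}\bigl(\lfloor\delta(i,j)\rfloor+x_i-x_j\bigr)<0.\tag{5}$$

Then the number $a$ of open arcs in $W$ is positive, and fewer than $a/2$ of them remain open after steps [4] and [5].

Indeed, an arc that is not open contributes a non-negative term to (5), because $x$ solves $H$. The open arcs therefore have a negative sum. It follows that $a\ge1$ and

$$\sum_{(i,j)\in W\text{ open}}\bigl(\delta(i,j)+x_i-x_j\bigr)<a.$$

All terms here are non-negative, so fewer than $a/2$ of them exceed $2$. The term of $(i,j)$ is the sum of the slacks along a shortest path from $i$ to $j$ in $G$. If it is at most $2$, the whole path lies in $G_x$. Step [5] then adds an arc $(i,j)$ of length $\lfloor\delta(i,j)\rfloor$. This proves the claim.

If $k=1$, then $z=c$ satisfies (2), and by Lemma 2.2 the algorithm stops at its first visit to [3]. Let $k\ge2$ and $L=\lceil\log_2k\rceil$. By the claim, a fixed set $W$ of at most $k$ arcs cannot satisfy (5) for each of the first $L+1$ vectors $x$. If it did, its number of open arcs at the last of them would be positive and less than $k/2^L\le1$.

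If $G_J$ has a negative cycle, take a simple one as $W$. It satisfies (5) for every $x$. Hence the algorithm stops before producing an $(L+1)$st vector.

Otherwise $\hat z$ exists, and $x_j\ge\hat z_j$ for $j\in J$ throughout. By Lemma 2.1, for each $j\in J$ there is a simple path $W$ in $G_J$ from some $i$ to $j$, possibly without arcs, of length $\hat z_j-c_i$. For this path the sum in (5) equals

$$\hat z_j-c_i+x_i-x_j\le\hat z_j-x_j.$$

The vectors $x$ are non-increasing, since arcs are only added to $H$. If the $(L+1)$st vector had $x_j>\hat z_j$, then (5) would hold for all of the first $L+1$ vectors, which is impossible. So this vector agrees with $\hat z$ on $J$, and the algorithm stops in [3].

Finally, $H$ always has $O(n^2\log n)$ arcs. Theorem 2.1 gives the bound on the remaining operations. ∎

**Example 3.1.** Let $G$ be the cycle $1\to2\to3\to4\to5\to1$ with successive lengths $7.4,\,-2.6,\,3.4,\,1.4,\,-3.6$. Take $J=\{1,3,5\}$ and $u=(0,20,20,20,20)$. Then $c=(0,4,9)$, and step [2] gives

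$$x=(0,\ 7.4,\ 4,\ 7.4,\ 8.8).$$

The arc $(5,1)$ has slack $5.2$ and is left out of $G_x$. The other four arcs all receive length $0.4$. Step [5] adds $(1,3)$, $(3,5)$ and $(1,5)$ with lengths $4$, $4$ and $9$. The next vector is $(0,7.4,4,7.4,8)$. It is integer on $J$ and therefore equals $\hat x$.

## 4. Solving BMISDNI for matrices with few fractional parts

By (4), few fractional parts in $G$ become few distinct lengths in $G_x$. This allows us to use the APSP method of Abboud, Fischer, Jin, Vassilevska Williams and Xi [1], which builds on Chan [6]. The method in the next lemma is theirs. We include a proof to cover real lengths of either sign and the dependence on $r$.

**Lemma 4.1.** *Let a digraph on $n$ nodes have real lengths $w_{ij}$ and no negative cycle. Suppose that the arcs leaving any one node have at most $r\ge1$ distinct lengths. Then all distances can be computed w.h.p. in $r\,n^{(3+\omega)/2+o(1)}$ operations.*

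**Proof.** We suppress factors $n^{o(1)}$. Let $g$ be the least power of two with $g\ge n^{(3-\omega)/2}$. We may assume $g\le n$.

Consider an $s\times n_1$ array $Y$ over $\mathbb R\cup\{\infty\}$ and a Boolean $n_1\times n_2$ matrix $M$, where $(n_1,n_2)$ is $(rn,n)$ or $(n,rn)$. We first show how to compute

$$\min\{Y(a,b):M(b,e)=1\}\quad\text{for all }a,e.\tag{6}$$

Sort each row of $Y$ and divide it into $g$ consecutive groups of size at most $\lceil n_1/g\rceil$. Multiply the $sg\times n_1$ incidence matrix of these groups by $M$. For every $(a,e)$, the product identifies the first group of row $a$ that contains some $b$ with $M(b,e)=1$. Scanning that group gives (6). The cost is

$$r\left(\lceil sg/n\rceil n^\omega+sn^2/g\right).\tag{7}$$

A *relaxation* of an $s\times n$ array $X$ replaces every $X(a,j)$ by

$$\min\Bigl(X(a,j),\ \min_i\,(X(a,i)+w_{ij})\Bigr).$$

Index the rows of $M$ by the pairs $(i,\alpha)$, where $\alpha$ is the length of an arc leaving $i$, and pad to $rn$ rows. Put $M((i,\alpha),j)=1$ exactly when $w_{ij}=\alpha$. A relaxation reduces to (6) with $Y(a,(i,\alpha))=X(a,i)+\alpha$. For a relaxation in the reversed digraph, apply (6) to $X$ and $M^{\mathsf T}$, add $\alpha$ to the entry $(a,(i,\alpha))$, and minimise over $\alpha$. Both operations have cost (7).

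For $h=1,2,4,\dots,g$, let $S_h$ contain each node independently with probability $\min(1,C\ln n/h)$, where $C$ is a large constant. Then $S_1$ contains all nodes. Fix a simple shortest path for each pair of nodes at finite distance. W.h.p. $|S_h|=O(n\log n/h)$, and $S_h$ meets both the first $h$ and the last $h$ nodes of every fixed path with at least $h$ nodes.

Compute all distances from and to $S_g$ by Theorem 2.1, at cost $n^3/g$. Suppose that all distances from and to $S_{2h}$ are known. For $a\in S_h$, put $X(a,a)=0$, let $X(a,b)$ be the distance from $a$ to $b$ for $b\in S_{2h}$, and set the other entries to $\infty$. Perform $2h$ relaxations.

Every finite entry remains the length of a walk. The fixed path from $a$ to any node either has fewer than $2h$ nodes, or meets $S_{2h}$ among its last $2h$ nodes. Hence $X$ now contains all distances from $S_h$. The reversed digraph gives the distances to $S_h$ in the same way.

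As $h\le g$, the bound (7) shows that this stage costs $r(gn^\omega+n^3/g)$. After $O(\log n)$ stages we reach $S_1$. ∎

We can now prove the main theorem.

**Theorem 4.1.** *Let $B\in(\mathbb R\cup\{-\infty\})^{n\times n}$, $l,u\in\mathbb R^n$ and $J\subseteq N$. A randomised algorithm finds the greatest solution of BMISDNI, or decides that there is none, w.h.p. within the following numbers of operations.*

1. *If the finite entries of each row of $B$ have at most $r\ge1$ distinct fractional parts:*
$$r\,n^{(3+\omega)/2+o(1)}.$$
2. *If a set $K\subseteq N$, possibly empty, is given and the finite entries $b_{ij}$ with $i,j\notin K$ have at most $d$ distinct non-zero fractional parts:*
$$m^{1+o(1)}\left(n^{d/(d+1)}+|K|\right).$$

**Proof.** By Lemma 2.1 and Theorem 2.1, we may assume that $J\ne\emptyset$, that $G$ has no negative cycle and that $c$ is known.

*Part 1.* The interval $(-1,3)$ contains at most four numbers with a given fractional part. By (4), the arcs leaving a node of $G_x$ therefore have at most $4r$ distinct lengths. Run Algorithm 3.1, using Lemma 4.1 in step [4]. Theorem 3.1 gives the bound.

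*Part 2.* Put $h+1=\lfloor n^{1/(d+1)}\rfloor$. In a sum of at most $h$ elements of $F$, each element occurs between $0$ and $h$ times. Hence

$$|\Lambda_h|\le(h+1)^d\le n^{d/(d+1)},\qquad\frac n{h+1}\le2n^{d/(d+1)}.$$

Construct $\Gamma$ by Theorem 2.2. Add a source with an arc of length $c_j$ to each $j\in J$, discard the nodes it cannot reach, and apply Theorem 2.1.

If there is a negative cycle, then (2) has no integer solution by statement 1 of Theorem 2.2. So BMISDNI has no solution.

Otherwise let $z'_j$ be the distance from the source to $j\in J$. The vector $z'$ is integer and $z'\le c$. By statement 2 it satisfies (2). By statement 1, every integer solution $z\le c$ of (2) extends to a solution of $\Gamma$. Summing the inequalities of that extension along shortest paths gives $z\le z'$. Thus $z'=\hat z$.

Compute $\hat x=P(u^{\hat z})$ and compare it with $l$, as in Corollary 2.1. Theorems 2.1 and 2.2 give the stated number of operations. ∎

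The exponent $d/(d+1)$ also arises in a reduction in the opposite direction.

**Proposition 4.1.** *Fix $d\ge1$. Let $D$ be a digraph with $n$ nodes and at most $m$ arcs, where $m\ge n$. Suppose that $g=\lfloor n^{1/(d+1)}\rfloor\ge2$, and put $q=g^d$. Given pairs of nodes $(s_a,t_a)$, $a=1,\dots,q-1$, one can construct in $O(m)$ operations an instance of BMISDNI with $O(n)$ variables, $O(m)$ inequalities and at most $d$ non-zero fractional parts. It has no solution if and only if $t_a$ is reachable from $s_a$ for every $a$.*

**Proof.** Give the arcs of $D$ length $0$, and add new nodes $J=\{v_0,\dots,v_{q-1}\}$. For each $a$, add a path of length $1-a/q$ from $v_{a-1}$ to $s_a$, and a path of length $(a-1)/q$ from $t_a$ to $v_a$. Both paths have new interior nodes.

By expansion in base $g$, each path can be made of one arc of length $0$ and at most $d(g-1)$ arcs with lengths in $\{g^{-1},\dots,g^{-d}\}$. This adds $O(dgq)=O(n)$ nodes and arcs. Impose the bounds $0\le x\le1$, $x_{v_0}=0$ and $x_{v_{q-1}}=1$.

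A walk from $v_{a-1}$ to $v_b$ with at least one arc and no interior node in $J$ exists exactly when $t_b$ is reachable from $s_a$ in $D$. Its length is $1+(b-a-1)/q$.

If all the pairs are connected, then $x_{v_a}\le x_{v_{a-1}}+1-1/q$ for every $a$. Integrality gives $x_{v_a}\le x_{v_{a-1}}$, which contradicts the bounds.

Suppose instead that pair $e$ is not connected. Let $u'$ be $0$ on $v_0,\dots,v_{e-1}$ and $1$ on all other nodes. Any walk from $\{v_0,\dots,v_{e-1}\}$ to $\{v_e,\dots,v_{q-1}\}$ contains a walk as above with $a\le e\le b$ and $(a,b)\ne(e,e)$. All lengths are non-negative, so its length is at least $1$. Thus $P(u')$ lies between $0$ and $1$ and agrees with $u'$ on $J$. It is a solution. ∎

**Remark 4.1.** A polynomial improvement of part 2 of Theorem 4.1 for a fixed $d\ge1$ would therefore test $\Theta(n^{d/(d+1)})$ pairs polynomially faster than one graph search per pair. We know of no such algorithm for sparse digraphs. This is evidence for the exponent, but it is not an unconditional lower bound.

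## 5. A note on applications

In the multiprocessor model of [5, Section 5], a production matrix $A=(a_{ij})$ and a cycle time $\lambda$ lead to the subeigenvector problem $A\otimes x\le\lambda\otimes x$ with bounded starting times. If the processors in $J$ can start only at integer times, the problem becomes

$$x_i-x_j\ge a_{ij}-\lambda\quad(i,j\in N),\qquad l\le x\le u,\qquad x_j\in\mathbb Z\quad(j\in J).\tag{8}$$

For integer $A$ and any real $\lambda$, all finite right-hand sides have the same fractional part. Theorem 4.1 solves (8) in $m^{1+o(1)}\sqrt n$ operations. The best cycle time can be found within the same bound when the data are not too large.

**Corollary 5.1.** *Let $l\le u$, and let $A$ have at least one finite entry. Suppose that the finite entries of $A$, $l$ and $u$ are integers of absolute value at most $U=n^{O(1)}$. Then the least $\lambda$ for which (8) is solvable, and the greatest solution for this $\lambda$, can be found exactly in $m^{1+o(1)}\sqrt n$ operations w.h.p.*

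**Proof.** The least value $\lambda^*$ is the minimum of the continuous function $\max_{i,j}(a_{ij}+x_j-x_i)$ over a non-empty compact set. So it exists and lies in $[-3U,3U]$.

Fix the integer variables at optimal values by tightening their bounds, and call the new integer bounds $l',u'$. By Lemma 2.1, the resulting system is solvable exactly when every simple cycle has non-negative length and every simple path from $i$ to $j$ has length at least $l'_j-u'_i$. The arc lengths are $\lambda-a_{ij}$, so each condition reads $t\lambda\ge p$ with integers $p$ and $0\le t\le n$. Hence $\lambda^*$ is a fraction with denominator at most $n$.

Solvability of (8) is monotone in $\lambda$. Bisection with $O(\log n)$ calls of Theorem 4.1 encloses $\lambda^*$ in an interval shorter than $n^{-2}$. This interval contains only one fraction with denominator at most $n$, and we find it by trying each denominator. One further call gives the greatest solution. ∎

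A second application is the retiming of synchronous circuits. Leiserson and Saxe [11] express the feasibility of a clock period $\varphi$, for a circuit with $n$ gates and $m\ge n$ wires, as a mixed-integer system (1) with $2n$ variables and $O(m)$ inequalities. Each right-hand side is an integer, or an integer plus a gate delay divided by $\varphi$.

This system has no bounds. Its solutions are invariant under a common integer shift, so we may take $u=0$ and omit the final comparison with $l$. If there are at most $d$ distinct gate delays, Theorem 4.1 thus decides w.h.p. whether $\varphi$ is feasible in $m^{1+o(1)}n^{d/(d+1)}$ operations.
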